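# Learning LQ Mean Field Games in Hilbert Spaces on Every Horizon: The Sharp Sample Complexity of Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firoozi, Kratsios and Yang showed that neural operators can learn a Lipschitz regularization of the map that sends the coefficients ("rules") of a linear-quadratic mean field game to its equilibrium. Their guarantee needs a short horizon. With $N$ samples their error decays like $\exp(-\sqrt{2r\log N})$, where $r$ is the exponential decay rate of the sampled rules.

We learn the map itself, on every horizon and with all coefficients varying, assuming only that the reference game is well posed. Outside a set of rules of vanishing probability, the error is $O(\exp(-\gamma\log^2N))$ for every $\gamma<3r/(2\pi^2)$. The constant $3r/(2\pi^2)$ is optimal among all algorithms, and the size of our network is optimal in the same sense.

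The proof has three parts: (i) the rules-to-equilibrium map is a quotient of holomorphic maps; (ii) such a quotient can be learned without locating its poles; and (iii) multiplicative noise lets a game encode one independent coefficient for each member of a large family of integer partitions.

## 1. Introduction

Mean field games (MFGs) [1, 2] describe the equilibria of large populations whose members interact through aggregate quantities. Even for linear-quadratic (LQ) models, an equilibrium is a nonlinear function of the coefficients. Delay and memory also lead to infinite-dimensional state spaces [3, 4]. When the coefficients are uncertain, one wants the whole *rules-to-equilibrium operator* $\mathfrak R$. We ask how many solved games are needed to learn it.

Firoozi, Kratsios and Yang [5, Theorem 3.3] gave the first guarantee for this problem. They perturb three coefficients, sample the $i$-th coordinate of the perturbation at scale $e^{-ri}$, and take a short horizon. Their target is a Lipschitz extension of $\mathfrak R$ from a compact set $\mathcal K$. They bound the risk of an empirical risk minimizer, in a class of Lipschitz neural operators, by an approximation error plus $O(e^{-\sqrt{2r\log N}})$. The bound holds with probability at least $\mathbb P_X(\mathcal K)^N-\delta$. Accuracy $\varepsilon$ therefore calls for about $\exp(\log^2(1/\varepsilon)/2r)$ samples, and the statement becomes void for large $N$ unless $\mathbb P_X(\mathcal K)=1$.

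Lipschitz continuity alone cannot give algebraic rates in infinite dimensions [6, 7]. Holomorphic operators can be approximated and learned much faster [8–11]. However, $\mathfrak R$ can have real poles on every horizon (Example 1), so those results do not cover it. The long-horizon well-posedness theory of [12] avoids poles through monotonicity conditions, which we do not assume. Recent work on operator learning for games and control treats finite-state MFGs [13] and the Riccati equation of the LQ regulator [14].

**Contributions.** We show that, on every horizon,
$$N=\exp\Big(\big(\pi\sqrt{2/(3r)}+o(1)\big)\sqrt{\log(1/\varepsilon)}\Big)\tag{1.1}$$
samples suffice to learn $\mathfrak R$ to accuracy $\varepsilon$ on all but a prescribed fraction of the rules, with any prescribed confidence (Theorem 3.2 and Corollary 3.3). This is smaller than every power of $1/\varepsilon$. We use the layer structure of [5] and a weaker sampling assumption.

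The constant in (1.1) cannot be lowered, either for the number of samples or for the number of neurons (Theorem 3.6). The upper bound uses an explicit training rule. For arbitrary empirical risk minimizers we prove the rate $N^{-1+o(1)}$ (Theorem 3.4).

**Technical Contributions.** We first prove that a Hilbert–Schmidt change of the rules changes the mean field consistency equation by a compact operator. This holds without compactness of the semigroup. The finite-rank reduction from the analytic Fredholm theorem [15] then writes $\mathfrak R$ as a quotient. The Fredholm alternative has also been used for LQ MFGs with Volterra dynamics [16].

To learn the quotient we use Levy's linearization of rational least squares [17]. See [18] for Padé approximation of Hilbert-valued maps of one variable. Fitted denominators can have spurious zeros [19]. We avoid them by normalizing the denominator at the query point, as in the variational definition of the Christoffel function; a related use of that function is in [20]. Our truncation estimate for Taylor series is of the type studied in [21], and partition counting appears in polynomial approximation in [22]. The lower bounds are proved for actual games, since a lower bound for a class of holomorphic maps need not apply to $\mathfrak R$.

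**Organization of Paper.** Section 2 describes the games, the data and the networks. Section 3 states the results. Sections 4, 5 and 6 prove the structural results, the upper bounds and the lower bounds. Appendix A records the quoted theorems.

## 2. Preliminaries

### 2.1. LQ MFGs in Hilbert Spaces

Fix any $T>0$ and put $\mathcal T=[0,T]$. Let $H,U,V$ be separable real Hilbert spaces. Let $W=\sum_j\sqrt{q_j}\,\beta_jv_j$ be a $V$-valued Wiener process on a filtered probability space, where $(v_j)$ is orthonormal and $\sum_jq_j<\infty$. Let $\xi\in L^2(\Omega,\mathcal F_0;H)$. Controls belong to the Hilbert space $\mathcal Y=\mathcal M^2(\mathcal T;U)$ of square-integrable progressively measurable processes. As in [5], we take $\mathcal Y$ to be separable.

Given a mean field $g\in C(\mathcal T;H)$, the state is the mild solution of
$$dy=(Ay+Bu+F_1g)\,dt+(Dy+Eu+F_2g+\sigma)\,dW,\qquad y(0)=\xi,\tag{2.1}$$
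and the cost is
$$J(u;g)=\mathbb E\int_0^T\big(\|M_1(y-\widehat F_1g)\|^2+\|u\|^2\big)dt+\mathbb E\|M_2(y(T)-\widehat F_2g(T))\|^2.\tag{2.2}$$
Here $A$ generates a $C_0$-semigroup on $H$. The other coefficients are bounded:
$$B\in\mathcal L(U,H),\qquad F_1,M_1,M_2,\widehat F_1,\widehat F_2\in\mathcal L(H),\qquad\sigma\in\mathcal L(V,H),$$
$$D,F_2\in\mathcal L(H,\mathcal L(V,H)),\qquad E\in\mathcal L(U,\mathcal L(V,H)).$$
This is the model of [3, 5], whose cost weights are $M=M_1^*M_1$ and $G=M_2^*M_2$. An *equilibrium* is a pair $(u,g)$ such that $u$ minimizes $J(\cdot;g)$ and $\mathbb Ey=g$.

#### 2.1.1. The Space of Rules

Fix reference values $A^\dagger,B^\dagger,\dots$ of the eleven coefficients. We allow Hilbert–Schmidt perturbations $\Delta A,\Delta B,\dots$ of all of them. For $D,E,F_2$ this means Hilbert–Schmidt operators with values in $\mathcal{HS}(V,H)$.

Let $(e_i)_{i\ge1}$ be any orthonormal sequence in the direct sum of these perturbation spaces, and let $\mathcal H$ be its closed span. A *rule* is a point $x\in\mathcal H$, with coordinates $x_i=\langle x,e_i\rangle$. The reference game is $x=0$. In [5], $\mathcal H$ consists of the perturbations of $(A,B,F_2)$.

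#### 2.1.2. The Rules-to-Equilibrium Operator

Identify a continuous path $g$ with $(g,g(T))$ in $\mathcal G=L^2(\mathcal T;H)\oplus H$. We show in Section 4.1 that the mean of the optimally controlled state is $\mathsf b(x)+\mathsf K(x)g$, where $\mathsf K(x)\in\mathcal L(\mathcal G)$. Define
$$\mathcal O=\{x\in\mathcal H: I-\mathsf K(x)\text{ is invertible}\},\qquad\kappa(x)=\max\{1,\|(I-\mathsf K(x))^{-1}\|\},$$
with $\kappa=\infty$ outside $\mathcal O$. For $x\in\mathcal O$ the equilibrium is unique, and $\mathfrak R(x)\in\mathcal Y$ denotes its control. We call the other rules *resonant*.

**Assumption 2.1 (Well-Posed Reference Game).** $0\in\mathcal O$.

This is our only assumption on the game. In the short-horizon setting of [5], an entire ball of rules lies in $\mathcal O$ (Remark 2).

**Example 1 (Poles on Every Horizon).** Let $H=U=\mathbb R$, $dy=bu\,dt$ and $y(0)=1$, with cost $\int_0^Tu^2dt+(y(T)-2g(T))^2$. The reference value $b=0$ satisfies Assumption 2.1. At an equilibrium $u=by(T)$, so
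$$\mathfrak R(b)=\frac{b}{1-Tb^2}.$$
If $b$ is Gaussian, then $\mathbb E\|F(b)-\mathfrak R(b)\|=\infty$ for every continuous $F$.

In view of this example, we measure errors by
$$\operatorname{err}(F,x)=\mathbf 1_{\mathcal O}(x)\min\{1,\|F(x)-\mathfrak R(x)\|_{\mathcal Y}\}.$$

### 2.2. Sampling in Infinite Dimensions

**Assumption 2.2 (Data).** The rules $X,X_1,\dots,X_N$ are i.i.d. with law $\mathbb P_X$. For some $r,\varsigma>0$,
$$\mathbb P\big(|\langle X,e_i\rangle|>te^{-ri}\big)\le2e^{-t^2/\varsigma^2}\qquad(i\ge1,\ t>0).$$
If $X_n\in\mathcal O$, its label is $Y_n=\mathfrak R(X_n)$. Resonant samples are discarded.

The tail bound follows from [5, Assumption 2.3(iii)]. It does not require independent coordinates. For $\mathcal K\subset\mathcal H$, define the risk and the empirical risk by
$$\mathcal R_{\mathcal K}(F)=\mathbb E\big[\mathbf 1_{\mathcal K}(X)\operatorname{err}(F,X)\big],\qquad\widehat{\mathcal R}_{\mathcal K}(F)=\frac1N\sum_{n=1}^N\mathbf 1_{\mathcal K}(X_n)\operatorname{err}(F,X_n).$$
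Some conclusions become stronger under the following conditions.

**Definition 2.3.** The law $\mathbb P_X$ is *diffuse* if the coordinates of $X$ are independent and each has a bounded density. For a diffuse law, the set $\mathcal K=\{x:|x_i|\le b_i\ \forall i\}$ is a *regular box* if:

- $\mathbb P_X(\mathcal K)>0$ and $0<b_i=O(\sqrt i\,e^{-ri})$;
- for some $a_0$ and all $i$, the density of $\langle X,e_i\rangle/b_i$ lies between $(i+1)^{-a_0}$ and $(i+1)^{a_0}$ on $[-1,1]$.

**Example 2 (Uniform and Gaussian Rules).** Let $X=\sigma_0\sum_ie^{-ri}Z_ie_i$, with $\sigma_0>0$ and i.i.d. $Z_i$. If the $Z_i$ are uniform on $[-1,1]$, the support of $X$ is a regular box. If they are standard normal, then $b_i=b\sigma_0e^{-ri}\sqrt{\log(i+1)}$ defines a regular box for each $b\ge2$. Its probability tends to one as $b\to\infty$.

### 2.3. Neural Operators

Fix an orthonormal basis $(\eta_j)$ of $\mathcal Y$ and a reference output $y^\dagger$. Following [5, Definition 2.1], a *residually guided neural operator* (RNO) is a map
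$$F(x)=y^\dagger+\sum_{j\le N_2}f_j(x_1,\dots,x_{N_1})\,\eta_j,$$
where $f:\mathbb R^{N_1}\to\mathbb R^{N_2}$ is a ReLU network. Its *size* is $N_1$ plus the number of hidden neurons. We write $\mathcal{RNO}_S$ for the RNOs of size at most $S$, with $N_2$ unrestricted. Unlike [5], we prescribe no Lipschitz constant, since the target may have poles.

## 3. Main Results

Assumptions 2.1 and 2.2 hold throughout, and $T>0$ is arbitrary. Put
$$\gamma_r=\frac{3r}{2\pi^2}.$$
We first show that the learning problem is well defined.

**Proposition 3.1 (Generic Well-Posedness on Every Horizon).** *The set $\mathcal O$ is open. It consists exactly of the rules whose game has a unique equilibrium. If $\mathbb P_X$ is diffuse, then $\mathbb P_X(\mathcal O)=1$, and for each compact $\mathcal K$ there are $C,\alpha>0$ such that*
$$\mathbb P_X(\mathcal K\cap\{\kappa>t\})\le Ct^{-\alpha}\qquad(t\ge1).$$

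**Theorem 3.2 (The Rules-to-Equilibrium Operator Is Learnable at a Superpolynomial Rate).** *Let $\theta\in(0,1)$ and $0<\gamma<\theta^2\gamma_r$. The training rule of Section 5.1 uses only $r,\theta,\gamma$ and the data. It returns an RNO $\widehat F_N$ of size at most $N^{1+o(1)}$ and depth $(\log N)^{O(1)}$ with the following property.*

*For every compact $\mathcal K\subset\mathcal H$ there are $k_0$ and $N_0$ such that, for all $N\ge N_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the bound*
$$\operatorname{err}(\widehat F_N,x)\le\kappa(x)^{2k_0}\,e^{-\gamma\log^2N}\tag{3.1}$$
*holds:*

*(i) for all $x\in\mathcal K$ outside a set of $\mathbb P_X$-measure at most $N^{\theta-1}\log(e/\delta)$;*

*(ii) for all $x\in\mathcal K$, if $\mathcal K$ is a regular box and $\log(e/\delta)\le N^{(1-\theta)/2}$.*

The training rule does not depend on $\mathcal K$. This yields a guarantee on all of $\mathcal H$, which covers Gaussian sampling.

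**Corollary 3.3 (Sample Complexity and Risk).**

*(a) Let $c>\pi\sqrt{2/(3r)}$ and $\eta,\delta\in(0,1)$. For suitable $\theta,\gamma$, all small $\varepsilon$, and all $N\ge\exp(c\sqrt{\log(1/\varepsilon)})$, with probability at least $1-\delta$,*
$$\mathbb P_X\big(x\in\mathcal O:\|\widehat F_N(x)-\mathfrak R(x)\|>\varepsilon\big)\le\eta.$$

*(b) In case (ii) of Theorem 3.2, $\mathcal R_{\mathcal K}(\widehat F_N)\le Ce^{-c\log^2N}$ for some $C,c>0$, even if $\mathcal K$ contains poles. If $\mathcal K\subset\mathcal O$, then for large $N$,*
$$\sup_{x\in\mathcal K}\|\widehat F_N(x)-\mathfrak R(x)\|\le Ce^{-\gamma\log^2N}.$$

The theorem of [5] applies to every empirical risk minimizer. The next result keeps that feature.

**Theorem 3.4 (Every Empirical Risk Minimizer Generalizes at a Nearly Linear Rate).** *Let $\mathcal K$ be compact. Suppose that $\mathcal K\subset\mathcal O$ or that $\mathbb P_X$ is diffuse. There are $C,c>0$ such that the following holds for all $S,N\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\widehat F\in\mathcal{RNO}_S$ with*
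$$\widehat{\mathcal R}_{\mathcal K}(\widehat F)\le\inf_{F\in\mathcal{RNO}_S}\widehat{\mathcal R}_{\mathcal K}(F)+\frac1N$$
*satisfies*
$$\mathcal R_{\mathcal K}(\widehat F)\le C\Big(e^{-c\log^2S}+\frac{S^4\log N+\log(1/\delta)}N\Big).$$
*In particular, for fixed $\delta$, the choice $S=\lceil\exp\sqrt{c^{-1}\log N}\rceil$ gives risk at most $N^{-1+o(1)}$.*

**Remark 1 (Scope).** The guarantee of [5] is informative for large $N$ when $\mathbb P_X(\mathcal K)=1$, and there $\mathcal K\subset\mathcal O$. In that case truncating the loss is harmless. Projecting predictions onto the ball of radius $R=\sup_{\mathcal K}\|\mathfrak R\|$ turns our risk bounds into bounds for the untruncated risk, at the cost of a factor $\max\{1,2R\}$.

Our networks have polylogarithmic rather than constant depth. Our constants are not explicit, and labels are exact, as in [5]. For a prescribed output basis, $N_2$ depends on how well that basis represents the labels. If the basis begins with an orthonormalization of $y^\dagger,Y_1,\dots,Y_N$, then $N_2\le N+1$ suffices in Theorem 3.2. The network then has at most $N^{2+o(1)}$ parameters, which is $\varepsilon^{-o(1)}$ at the sample size (1.1).

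### 3.1. Explanation of the Proofs via a Supporting Result

The upper bounds use the game only through the next theorem. Let $\mathcal K^\rho$ be the open $\rho$-neighbourhood of $\mathcal K$ in the complexification $\mathcal H_{\mathbb C}$.

**Theorem 3.5 (The Rules-to-Equilibrium Operator Is Meromorphic).** *Let $\mathcal K\subset\mathcal H$ be compact. There are $\rho,C>0$, an integer $k_0\ge1$, and holomorphic maps $\mathfrak d:\mathcal K^\rho\to\mathbb C$ and $\mathfrak n:\mathcal K^\rho\to\mathcal Y_{\mathbb C}$ with the following properties. Both maps are bounded by $1$ and are real at real points. Moreover,*
$$\mathfrak n=\mathfrak d\,\mathfrak R\ \text{ on }\mathcal K^\rho\cap\mathcal O,\qquad C^{-1}\kappa^{-k_0}\le|\mathfrak d|\le C\kappa^{-1}\ \text{ on }\mathcal K.\tag{3.2}$$

On typical rules, a monomial $x^\nu$ has magnitude about $\exp(-r\sum_ii\nu_i)$. The monomials with $\sum_ii\nu_i=n$ correspond to the partitions of $n$. So about $\exp(\pi\sqrt{2n/3})$ monomials determine $\mathfrak n$ and $\mathfrak d$ to accuracy $e^{-rn}$. This explains the constant $\gamma_r$.

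The learner observes only the quotient. It fits polynomials $p,q$ with $p(X_n)\approx q(X_n)Y_n$. Then $\mathfrak dp-q\mathfrak n$ is holomorphic and small at the samples, which forces it to be small at most other rules.

### 3.2. Optimality of the Rate

**Theorem 3.6 (The Constant $\gamma_r$ Is Sharp).** *For each $T>0$ there are a rule space $\mathcal H$, spanned by rank-one perturbations of $A$, and a family of reference games with operators $\mathfrak R_\Theta$. The games have uniformly bounded coefficients, differ only in their terminal costs, and have no resonant rules. Let $\mathbb P_X$ be either law in Example 2, and let $\gamma>\gamma_r$. For all large $N$:*

*(i) For every measurable, possibly randomized learning algorithm that uses $N$ samples, there is a $\Theta$ for which, with probability at least $1/3$, its output $\widehat F$ satisfies*
$$\mathbb P_X\big(\|\widehat F-\mathfrak R_\Theta\|>e^{-\gamma\log^2N}\big)\ge1/3.$$

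*(ii) For one fixed game $\Theta_0$, every $F\in\mathcal{RNO}_N$, with any output basis, satisfies*
$$\mathbb P_X\big(\|F-\mathfrak R_{\Theta_0}\|>e^{-\gamma\log^2N}\big)\ge2/3.$$

*The constants in Theorem 3.2 and Corollary 3.3 are uniform over this family.*

## 4. Proofs of the Structural Results

### 4.1. Holomorphy of the Best Response

Let $\mathcal Z=\mathcal M^2(\mathcal T;H)\oplus L^2(\Omega,\mathcal F_T;H)$, and identify a state process $y$ with $(y,y(T))$. The space $\mathcal G$ consists of the deterministic elements of $\mathcal Z$, and $\mathbb E$ is the orthogonal projection onto it. Let $S^\dagger$ be the semigroup generated by $A^\dagger$. Define bounded operators into $\mathcal Z$ by
$$(\mathsf Vf)(t)=\int_0^tS^\dagger(t-s)f(s)\,ds,\qquad(\mathsf W_jf)(t)=\int_0^tS^\dagger(t-s)f(s)\,d\beta_j(s).$$
They ignore the terminal component of their argument.

For a diffusion coefficient such as $D$, set $D_jy=(Dy)v_j$ and $\mathsf W[D]=\sum_j\sqrt{q_j}\,\mathsf W_jD_j$. By the Itô isometry, the sum over $j>J$ has squared norm at most $C\|D\|^2\sum_{j>J}q_j$. So the series converges in operator norm.

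By variation of constants, (2.1) is equivalent to
$$y=\mathsf Ny+y^0+(\mathsf VB+\mathsf W[E])u+(\mathsf VF_1+\mathsf W[F_2])g,\qquad\mathsf N=\mathsf V\Delta A+\mathsf W[D],\tag{4.1}$$
where $y^0(t)=S^\dagger(t)\xi+\int_0^tS^\dagger(t-s)\sigma\,dW(s)$. Each coefficient in (4.1) is affine in $x$, and so extends to $\mathcal H_{\mathbb C}$. On bounded subsets of $\mathcal H_{\mathbb C}$,
$$\mathbb E\|(\mathsf Ny)(t)\|^2\le C\int_0^t\mathbb E\|y(s)\|^2ds.$$
Iterating gives $\|\mathsf N^j\|^2\le(1+T)C^jT^{j-1}/(j-1)!$. Hence $\sum_j\mathsf N^j$ converges uniformly on bounded sets, and
$$y=\mathsf a(x)+\mathsf S(x)u+\mathsf T(x)g,$$
where $\mathsf a,\mathsf S,\mathsf T$ are entire and bounded on bounded sets.

Put $\mathsf M=M_1\oplus M_2$, $\widehat{\mathsf F}=\widehat F_1\oplus\widehat F_2$ and $\mathsf L=\mathsf M\mathsf S$. The cost is $\|u\|^2+\|\mathsf M(y-\widehat{\mathsf F}g)\|_{\mathcal Z}^2$. For real $x$ its unique minimizer is
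$$-(I+\mathsf L^*\mathsf L)^{-1}\mathsf L^*\mathsf M\big(\mathsf a+(\mathsf T-\widehat{\mathsf F})g\big)=:\mathsf u+\mathsf Ug.\tag{4.2}$$
The resulting mean state is $\mathsf b+\mathsf Kg$, where $\mathsf b=\mathbb E(\mathsf a+\mathsf S\mathsf u)$ and $\mathsf K=\mathbb E(\mathsf S\mathsf U+\mathsf T)$.

The element $\mathsf b$ and all elements of the range of $\mathsf K$ are continuous paths. Equilibria therefore correspond exactly to solutions $g\in\mathcal G$ of $(I-\mathsf K)g=\mathsf b$. In particular,
$$\mathfrak R=\mathsf u+\mathsf U(I-\mathsf K)^{-1}\mathsf b\quad\text{on }\mathcal O.\tag{4.3}$$
Let $\mathsf V_0$ be the restriction of $\mathsf V$ to deterministic functions. Taking expectations in (4.1) gives
$$\mathsf K=\mathsf V_0\big(\Delta A\,\mathsf K+B\,\mathbb E\mathsf U+F_1\big).\tag{4.4}$$

**Lemma 4.1.** *For each bounded $\mathcal K\subset\mathcal H$, the maps $\mathsf u,\mathsf U,\mathsf b,\mathsf K$ have bounded holomorphic extensions to some $\mathcal K^\rho$. The radius and the bounds depend only on upper bounds for $T$, $\sup_{\mathcal K}\|x\|$, $\sup_t\|S^\dagger(t)\|$, $\sum_jq_j$, $\|\xi\|_{L^2}$ and the norms of the bounded reference coefficients.*

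*Proof.* In (4.2), replace $\mathsf L^*$ by the transpose $\mathsf L^\top$. Transposition is the complex-linear extension of the real adjoint operation. The map $\mathsf L^\top\mathsf L$ is entire and bounded on bounded sets. By Cauchy's estimate it is Lipschitz on bounded sets. At real points $\|(I+\mathsf L^\top\mathsf L)^{-1}\|\le1$. For small $\rho$, a Neumann series shows that this inverse exists on $\mathcal K^\rho$, is holomorphic there, and has norm at most $2$. ∎

**Remark 2 (Short Horizons).** As $T\to0$ we have $\|\mathsf V_0\|=O(\sqrt T)$. By (4.4) and Lemma 4.1, $\|\mathsf K\|\le1/2$ on any given ball once $T$ is small. Then $\kappa\le2$ on that ball.

Assumption 2.1 also holds whenever $\mathsf K(0)$ is a contraction of $C(\mathcal T;H)$. To solve $(I-\mathsf K(0))g=h$ in $\mathcal G$, write $g=h+g'$ and solve $(I-\mathsf K(0))g'=\mathsf K(0)h$ among continuous paths.

### 4.2. Compactness of the Perturbation

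**Lemma 4.2.** *For every $x\in\mathcal H$, the operator $\mathsf K(x)-\mathsf K(0)$ is compact.*

*Proof.* On each of $H$ and $U$, choose finite-rank orthogonal projections $P_n$ that increase strongly to the identity. Let them act pointwise on processes. Among bounded operators between the process spaces above, define
$$\mathfrak A=\Big\{\mathsf A:\lim_n\big(\|(I-P_n)\mathsf AP_m\|+\|P_m\mathsf A(I-P_n)\|\big)=0\text{ for every }m\Big\},$$
$$\mathfrak J=\Big\{\mathsf J:\lim_n\big(\|(I-P_n)\mathsf J\|+\|\mathsf J(I-P_n)\|\big)=0\Big\}\subset\mathfrak A.$$
Both classes are closed under sums, adjoints and norm limits. Products of members of $\mathfrak A$ lie in $\mathfrak A$, and they lie in $\mathfrak J$ if one factor does. To see this, insert $P_{m'}+(I-P_{m'})$ between the two factors, let $n\to\infty$, and then let $m'\to\infty$.

We next place the building blocks of (4.1) and (4.2) in these classes.

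- Bounded operators that act pointwise lie in $\mathfrak A$. Compact operators that act pointwise lie in $\mathfrak J$.
- Expectation, inclusions and deletion of the terminal component commute with $P_n$. So they lie in $\mathfrak A$.
- The operators $\mathsf V$ and $\mathsf W_j$ lie in $\mathfrak A$. The relevant norms are bounded by constant multiples of $\sup_t\|(I-P_n)S^\dagger(t)P_m\|$ and $\sup_t\|(I-P_n)S^\dagger(t)^*P_m\|$. These tend to zero because $S^\dagger$ and its adjoint are strongly continuous and $P_m$ has finite rank.

Call an operator $\mathsf A(x)$ *stable* if $\mathsf A(0)\in\mathfrak A$ and $\mathsf A(x)-\mathsf A(0)\in\mathfrak J$. Stability is preserved by sums, products, adjoints and norm limits. All the perturbations $\Delta A,\Delta B,\Delta D_j,\dots$ are compact. So the operators in (4.1) are stable, and hence so are $\mathsf S,\mathsf T$ and $\mathsf L$.

Approximate $t\mapsto(1+t)^{-1}$ uniformly by polynomials on a compact subinterval of $[0,\infty)$ that contains the spectra of $\mathsf L^*\mathsf L$ at both $x$ and $0$. This shows that $(I+\mathsf L^*\mathsf L)^{-1}$ is stable. Hence $\mathsf U$ and $\mathsf K$ are stable.

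By (4.4), $\mathsf K(x)-\mathsf K(0)=\mathsf V_0\mathsf J$ with $\mathsf J\in\mathfrak J$. This is the norm limit of $\mathsf V_0P_n\mathsf J$. Each $\mathsf V_0P_n$ is Hilbert–Schmidt, because its kernel satisfies $\|S^\dagger(t-s)P_n\|_{\mathcal{HS}}^2\le C\operatorname{rank}P_n$. ∎

### 4.3. Proof of Theorem 3.5

Put $\mathsf C(x)=(I-\mathsf K(0))^{-1}(\mathsf K(x)-\mathsf K(0))$, so that
$$I-\mathsf K(x)=(I-\mathsf K(0))(I-\mathsf C(x)).$$
By Lemmas 4.1 and 4.2, $\mathsf C(\mathcal K)$ is a norm-compact set of compact operators. So there is an orthogonal projection $\Pi$ on $\mathcal G$, of finite rank $k_0\ge1$, with $\|\mathsf C(I-\Pi)\|\le1/4$ on $\mathcal K$. After decreasing $\rho$, this norm is at most $1/2$ on $\mathcal K^\rho$. Define there
$$\mathsf R=(I-\mathsf C(I-\Pi))^{-1},\qquad\mathsf m=(I-\Pi\mathsf R\mathsf C)|_{\operatorname{ran}\Pi},\qquad\mathfrak d=\det\mathsf m.$$
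Then $I-\mathsf C=\mathsf R^{-1}(I-\mathsf R\mathsf C\Pi)$. The operator $I-\mathsf R\mathsf C\Pi$ is block triangular, with diagonal blocks $\mathsf m$ and $I$. It is invertible exactly when $\mathfrak d\ne0$, and its inverse is then $I+\mathsf R\mathsf C\mathsf m^{-1}\Pi$. Consequently,
$$\mathfrak d\,(I-\mathsf K)^{-1}=\big(\mathfrak dI+\mathsf R\mathsf C\operatorname{adj}(\mathsf m)\Pi\big)\mathsf R\,(I-\mathsf K(0))^{-1}.$$
The right side is bounded and holomorphic on all of $\mathcal K^\rho$. This gives $|\mathfrak d|\le C/\kappa$. By (4.3), it also gives a bounded holomorphic extension $\mathfrak n$ of $\mathfrak d\mathfrak R$.

On $\mathcal K\cap\mathcal O$, the matrix $\mathsf m^{-1}$ is the compression of $(I-\mathsf C)^{-1}\mathsf R^{-1}$ to $\operatorname{ran}\Pi$. Hence $|\mathfrak d|^{-1}\le\|\mathsf m^{-1}\|^{k_0}\le C\kappa^{k_0}$. Finally, divide $\mathfrak d$ and $\mathfrak n$ by a common constant so that both are bounded by $1$. ∎

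### 4.4. Proof of Proposition 3.1

The set $\mathcal O$ is open because $\mathsf K$ is continuous. If $x\notin\mathcal O$, then Lemma 4.2 and the Fredholm alternative show that $I-\mathsf K(x)$ has a nontrivial kernel. The game then has either no equilibrium or infinitely many.

Now let $\mathbb P_X$ be diffuse. Replace $\mathcal K$ by the closed convex hull of $\mathcal K\cup\{0\}$, which is compact, and apply Theorem 3.5. The set $\mathcal K^\rho$ is connected, and $\mathfrak d(0)\ne0$. Finitely supported vectors are dense in $\mathcal H_{\mathbb C}$. By the identity theorem, some partial derivative $\partial^\nu\mathfrak d$ is therefore nonzero at each point of $\mathcal K$.

By compactness, there are a finite downward closed set $\Xi$ of multi-indices and $c\in(0,1)$ such that $\max_{\nu\in\Xi}|\partial^\nu\mathfrak d|\ge c$ on $\mathcal K$. Let $J=\max_{\nu\in\Xi}|\nu|$ and $0<t<c^{3^J}$.

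Suppose that $x\in\mathcal K$ and $|\mathfrak d(x)|\le t$. Choose $\nu\in\Xi$ of least order such that
$$|\partial^\nu\mathfrak d(x)|>b:=t^{3^{-|\nu|}}.$$
Then $\nu\ne0$. Write $\partial^\nu\mathfrak d=\partial_if$, where $f$ is a derivative of $\mathfrak d$ of order $|\nu|-1$. By minimality, $x$ belongs to
$$\{x\in\mathcal K:\ |f(x)|\le b^3,\ |\partial_if(x)|>b\}.\tag{4.5}$$
The number of sets of this form is bounded independently of $t$.

Cauchy's estimate gives $|\partial_i^2f|\le C$ on $\mathcal K$. A line parallel to $e_i$ meets $\mathcal K$ in a segment of bounded length. Divide that segment into $O(1/b)$ pieces of length at most $b/(2C)$. On a piece that meets (4.5), we have $|\partial_if|\ge b/2$. So (4.5) occupies length at most $4b^2$ in that piece.

Independence, boundedness of the density and Fubini's theorem show that (4.5) has probability $O(b)$. Hence
$$\mathbb P_X(\mathcal K\cap\{|\mathfrak d|\le t\})\le Ct^{3^{-J}}.$$
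The tail bound for $\kappa$ follows from (3.2). Since $\mathbb P_X$ is tight, it follows that $\mathbb P_X(\mathcal O)=1$. ∎

## 5. Proofs of the Sample-Complexity and Approximation Guarantees

### 5.1. The Training Rule and Its Approximation Properties

Choose $s\in(0,r)$ and $\vartheta\in(0,\theta)$ such that $\gamma':=3s\vartheta^2/(2\pi^2)>\gamma$. Throughout this section $N$ is large. Put
$$\ell=\log N,\qquad\lambda=e^{-\gamma'\ell^2},\qquad\tau=e^{-\ell^{1/3}},\qquad a_i=\tau e^{-si},\qquad h_i=\frac{\tau a_i}{2i}.$$

**Cells.** Let $R_i=\ell\sqrt i\,e^{-ri}$ and $\mathcal Q=\{x:|x_i|\le R_i\ \forall i\}$. By Assumption 2.2,
$$\mathbb P_X(\mathcal H\setminus\mathcal Q)\le4e^{-\ell^2/\varsigma^2}.\tag{5.1}$$
Since $s<r$, there is $m=O(\ell^{1/3})$ such that $R_i\le h_i$ for all $i>m$. Also $R_i/h_i\le C\ell\tau^{-2}$ for all $i$.

Let $\mathcal C$ be the set of points $c=\sum_{i\le m}c_ie_i$ with $c_i\in h_i\mathbb Z$ and $|c_i|\le R_i+h_i$. Then
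$$|\mathcal C|\le(C\ell\tau^{-2})^m=e^{O(\ell^{2/3})}=N^{o(1)}.$$
For $c\in\mathcal C$, define
$$\chi_c(x)=\prod_{i\le m}\Big(1-\frac{|x_i-c_i|}{h_i}\Big)_+,\qquad\mathcal Q_c=\{x:|x_i-c_i|\le2h_i\ \forall i\}.$$
The functions $\chi_c$ sum to one on $\mathcal Q$. If $x\in\mathcal Q$ and $\chi_c(x)>0$, then $|x_i-c_i|\le h_i$ for all $i$.

Use the local coordinates $w_i=i(x_i-c_i)/\tau$. In these coordinates $\mathcal Q_c=\{|w_i|\le a_i\ \forall i\}$. Let $\mathbb D_c\subset\mathcal H_{\mathbb C}$ be the polydisc $\{|w_i|\le1\ \forall i\}$. Its diameter is less than $4\tau$.

**Polynomials.** Let $\Lambda$ be the set of finitely supported multi-indices $\nu$ with $a^\nu\ge\lambda$, and put $\mathcal P=\operatorname{span}\{x^\nu:\nu\in\Lambda\}$. These polynomials have degree $O(\ell^{5/3})$ and involve only the first $O(\ell^2)$ coordinates.

Since $\Lambda$ is downward closed, $(w^\nu)_{\nu\in\Lambda}$ is also a basis of $\mathcal P$. For a scalar or $\mathcal Y$-valued polynomial $p=\sum_{\nu\in\Lambda}p_\nu w^\nu$, write $|p|^2=\sum_\nu\|p_\nu\|^2$.

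**Lemma 5.1 (Truncation).** *We have $|\Lambda|\le N^\vartheta$. Let $f$ be Hilbert-valued, holomorphic near $\mathbb D_c$, and bounded by $M$ on $\mathbb D_c$. Its Taylor polynomial $f^\Lambda$ at $c$ satisfies*
$$|f^\Lambda|\le M\sqrt N,\qquad\sup_{\mathcal Q_c}\|f-f^\Lambda\|\le MN\lambda.$$

*Proof.* For $\epsilon\in(0,1)$,
$$\sum_\nu(a^\nu)^\epsilon\le\prod_{i\ge1}\frac1{1-e^{-\epsilon si}}=\exp\sum_{j\ge1}\frac1{j(e^{\epsilon sj}-1)}\le\exp\frac{\pi^2}{6\epsilon s}.$$
Take $\epsilon=\pi^2/(3s\vartheta\ell)$. Then the right side and $\lambda^{-\epsilon}$ both equal $N^{\vartheta/2}$. It follows that
$$|\Lambda|\le N^\vartheta,\qquad\sum_{\nu\notin\Lambda}a^\nu\le\lambda^{1-\epsilon}N^{\vartheta/2}=\lambda N^\vartheta.$$
By Cauchy's formula, every Taylor coefficient of $f$ in the variables $w$ has norm at most $M$. So the Taylor series converges absolutely and uniformly on $\mathcal Q_c$. It equals $f$ when $w$ has finite support, and hence on all of $\mathcal Q_c$ by continuity. Both bounds follow. ∎

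**Local fits.** Let $I_c=\{n:X_n\in\mathcal Q_c\cap\mathcal O\}$ and $\omega_n=(1+\|Y_n\|^2)^{-1}$. For $p\in\mathcal P\otimes\mathcal Y$ and $q\in\mathcal P$, set
$$\mathcal J_c(p,q)=\sum_{n\in I_c}\omega_n\|p(X_n)-q(X_n)Y_n\|^2+\lambda^2(|p|^2+|q|^2).$$
For $x\in\mathcal Q_c$, let $(p_x,q_x)$ be the unique minimizer of $\mathcal J_c$ subject to $q(x)=1$. The local prediction is $F_c(x)=p_x(x)$.

This prediction has a closed form. Write
$$\phi(x)=(w^\nu)_{\nu\in\Lambda},\qquad\phi_n=\phi(X_n),\qquad\mathsf H=\lambda^2I+\sum_{n\in I_c}\omega_n\phi_n\phi_n^\top.$$
For fixed $q$, the minimization over $p$ is a ridge regression. Its value is a quadratic form $q^\top\mathsf Gq$ in the coefficients of $q$. The penalty, and comparison with $p=0$, give $\lambda^2I\le\mathsf G\le2N^2I$. Thus $q_x$ has coefficient vector $\mathsf G^{-1}\phi(x)/(\phi(x)^\top\mathsf G^{-1}\phi(x))$, and
$$F_c(x)=\sum_{n\in I_c}\frac{\big(\phi(x)^\top\mathsf H^{-1}\phi_n\big)\big(\phi_n^\top\mathsf G^{-1}\phi(x)\big)}{\phi(x)^\top\mathsf G^{-1}\phi(x)}\,\omega_nY_n.\tag{5.2}$$
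Extend (5.2) to all of $\mathcal H$ by clipping each $w_i$ to $[-1,1]$. Then $1\le|\phi(x)|^2\le N$ everywhere, so the denominator never vanishes.

The training rule returns the network in the next lemma. Its construction follows the standard emulation of products and quotients by ReLU networks [23, 24].

**Lemma 5.2 (Realization by an RNO).** *For any data, there is an RNO $\widehat F_N$ of size at most $N^{1+o(1)}$ and depth $\ell^{O(1)}$ such that*
$$\sup_{\mathcal H}\Big\|\widehat F_N-\sum_c\chi_cF_c\Big\|\le\lambda.$$

*Proof.* One ReLU layer computes all the clipped coordinates and all the univariate factors of the $\chi_c$ exactly.

The denominator $z$ in (5.2) lies in $[1/(2N^2),b]$, where $b=N\lambda^{-2}$. We have
$$\frac1b\prod_{j=0}^{J-1}\big(1+(1-z/b)^{2^j}\big)=\frac{1-(1-z/b)^{2^J}}z.$$
For some $J=O(\ell^2)$, this approximates $1/z$ with relative error at most $\lambda^7$. The coefficient of $\omega_nY_n$ in $\chi_cF_c$ has absolute value at most $2N^4\lambda^{-4}$. So using this approximation changes the coefficient by at most $\lambda^2$.

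The modified coefficients are computed by a circuit in which each gate multiplies two affine functions of the inputs and of earlier gates. The circuit has $O(N)$ gates per cell and depth $O(\ell^2)$. All gate values, and the sums of the absolute coefficients of all the affine functions, are at most some $\beta=e^{O(\ell^2)}$.

Replace each gate by a ReLU network that multiplies on $[-2\beta^2,2\beta^2]^2$ with error $\epsilon$. If the earlier gates have errors at most $\epsilon'\le1/\beta$, the next gate has error at most $3\beta^3\epsilon'+\epsilon$. So $\epsilon=e^{-C\ell^4}$ makes all final errors at most $\lambda^2$.

By (A1) and rescaling, each gate costs $O(\ell^4)$ neurons. Values are carried between layers using $t=t_+-(-t)_+$. This increases the size by a factor $\ell^{O(1)}$.

There are at most $N^2$ coefficients, and $\|\omega_nY_n\|\le1$. The resulting map $F$ therefore has error at most $2N^2\lambda^2\le\lambda/2$. Its range is bounded and finite-dimensional. For large $N_2$, projecting $F-y^\dagger$ onto $\operatorname{span}(\eta_1,\dots,\eta_{N_2})$ changes it by at most $\lambda/2$. This gives the required RNO. ∎

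### 5.2. An Oracle Inequality

For $x\in\mathcal Q$, let $\Gamma(x)\in[1,\infty]$ be the least constant such that
$$|f(x)|\le\Gamma(x)\Big(\sum_{n\in I_c}f(X_n)^2\Big)^{1/2}\qquad\text{whenever }f\in\mathcal P\text{ and }\chi_c(x)>0.\tag{5.3}$$
Set $\Gamma(x)=\infty$ if no finite constant works. Summing over coordinates shows that (5.3) also holds for $\mathcal Y$-valued polynomials.

**Proposition 5.3 (Recovery of a Quotient).** *Let $\mathcal K$ be compact. For all large $N$, every data set with at most $N$ points, and every $x\in\mathcal K\cap\mathcal Q\cap\mathcal O$,*
$$\operatorname{err}(\widehat F_N,x)\le N^5\lambda\,\Gamma(x)\,\kappa(x)^{2k_0}.$$
*The threshold for $N$ depends on the game only through the constants $\rho$ and $C$ in Theorem 3.5.*

*Proof.* By (3.2), it suffices to prove the bound $N^4\lambda\Gamma(x)/\mathfrak d(x)^2$. This quantity exceeds $1$ if $|\mathfrak d(x)|<2N\lambda$. So assume that $|\mathfrak d(x)|\ge2N\lambda$ and $\Gamma(x)<\infty$. Fix $c$ with $\chi_c(x)>0$. Once $4\tau<\rho$, we have $\mathbb D_c\subset\mathcal K^\rho$.

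*Step 1: a competitor.* Let $p^*=\mathfrak n^\Lambda$ and $q^*=\mathfrak d^\Lambda$. For $n\in I_c$ we have $\mathfrak n(X_n)=\mathfrak d(X_n)Y_n$. Lemma 5.1 therefore gives
$$\|p^*(X_n)-q^*(X_n)Y_n\|\le N\lambda(1+\|Y_n\|).$$
It follows that $\mathcal J_c(p^*,q^*)\le4N^3\lambda^2$. Also $|q^*(x)|\ge|\mathfrak d(x)|/2$. The pair $(p^*,q^*)/q^*(x)$ satisfies the constraint, so
$$\mathcal J_c(p_x,q_x)\le\lambda^2M^2,\qquad M=\frac{4N^{3/2}}{|\mathfrak d(x)|}.\tag{5.4}$$

*Step 2: clearing denominators.* Put $f=\mathfrak dp_x-q_x\mathfrak n$, which is holomorphic near $\mathbb D_c$. The penalty in (5.4) gives $|p_x|^2+|q_x|^2\le M^2$. Hence $\|f\|\le\sqrt{2N}\,M$ on $\mathbb D_c$. By Lemma 5.1,
$$\sup_{\mathcal Q_c}\|f-f^\Lambda\|\le\sqrt2\,N^{3/2}\lambda M.$$
For $n\in I_c$,
$$f(X_n)=\mathfrak d(X_n)\big(p_x(X_n)-q_x(X_n)Y_n\big),\qquad\frac{\mathfrak d(X_n)^2}{\omega_n}=\mathfrak d(X_n)^2+\|\mathfrak n(X_n)\|^2\le2.$$
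So (5.4) also gives $\sum_{n\in I_c}\|f(X_n)\|^2\le2\lambda^2M^2$.

*Step 3: from the samples to $x$.* Apply (5.3) to $f^\Lambda$ and use Step 2. This yields
$$\|f(x)\|\le\sqrt2\,\lambda M\big(N^{3/2}+\Gamma(x)(1+N^2)\big)\le5N^2\lambda M\Gamma(x).$$
Since $q_x(x)=1$, we have $f(x)=\mathfrak d(x)(F_c(x)-\mathfrak R(x))$. Therefore
$$\|F_c(x)-\mathfrak R(x)\|\le\frac{20N^{7/2}\lambda\Gamma(x)}{\mathfrak d(x)^2}.$$
Average this bound with the weights $\chi_c(x)$, and apply Lemma 5.2. ∎

### 5.3. Sampling Inequalities

It remains to bound $\Gamma$. The first lemma is a leave-one-out argument with leverage scores, as used for linear regression in [25].

**Lemma 5.4.** *Let $\mathcal V$ be a space of measurable real functions of dimension at most $d$. Define*
$$\mathcal E=\Big\{x:\ f(x)^2>\sum_{n=1}^Nf(X_n)^2\text{ for some }f\in\mathcal V\Big\}.$$
*For every law $\mathbb P_X$, with probability at least $1-\delta$ we have $\mathbb P_X(\mathcal E)\le6d\log(e/\delta)/N$.*

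*Proof.* Consider $j+1$ independent samples. The vectors of values of functions in $\mathcal V$ form a subspace of $\mathbb R^{j+1}$. The orthogonal projection $\Pi$ onto this subspace has trace at most $d$.

Suppose that sample $n$ lies in the exceptional set defined by the other samples. Then some $v$ in the subspace satisfies $|v|^2/2<v_n^2\le\Pi_{nn}|v|^2$. At most $2d$ indices have this property. By exchangeability, the exceptional set of $j$ samples has expected measure at most $2d/(j+1)$.

Take $J=\lceil\log(1/\delta)\rceil$ disjoint blocks of $j=\lfloor N/J\rfloor$ samples. By Markov's inequality, the exceptional set of a given block has measure above $2edJ/N$ with probability at most $1/e$. The blocks are independent, and $\mathcal E$ is contained in each of their exceptional sets. The claim follows. ∎

The next lemma is a crude inequality of Carbery–Wright type [26]. Comparing a polynomial with its successive derivatives is a device used by Kane [27].

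**Lemma 5.5.** *Let $Z=(Z_1,\dots,Z_J)$ have independent coordinates with densities at most $D_0$. Let $f$ be a polynomial of degree at most $k$, where $k\ge1$.*

*(a) For $|\nu|\le k$ and $t>0$,*
$$\mathbb P\big(|f(Z)|<t^{|\nu|}|\partial^\nu f(Z)|\big)\le2D_0k^3t.$$

*(b) If $Z\in[-1,1]^J$ almost surely, then with probability at least $1/2$,*
$$|f(Z)|\ge\tfrac12\big(64D_0k^3(k+J)^2\big)^{-k}\sup_{[-1,1]^J}|f|.$$

*Proof.* (a) Let $f$ be a nonzero polynomial of one variable, with roots $\zeta_j$. Since $f'/f=\sum_j(z-\zeta_j)^{-1}$, the inequality $|f|<t|f'|$ forces $z$ to lie within $kt$ of a root. Such real $z$ form a set of length at most $2k^2t$.

Conditioning on all coordinates but one now gives $\mathbb P(|f|<t|\partial_if|)\le2D_0k^2t$ in several variables. Apply this along a chain of $|\nu|$ differentiations from $f$ to $\partial^\nu f$, and take a union bound.

(b) Write $f=\sum_\mu f_\mu z^\mu$ and $L=4(k+J)$. Choose $\nu$ to maximize $|f_\nu|L^{|\nu|}$. On the cube,
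$$\Big|\frac{\partial^\nu f}{\nu!}-f_\nu\Big|\le|f_\nu|\sum_{\mu\ne0}\binom{\nu+\mu}{\nu}L^{-|\mu|}=|f_\nu|\big((1-1/L)^{-|\nu|-J}-1\big)\le\frac{|f_\nu|}3.$$
There are at most $L^k$ monomials, and each has a coefficient of modulus at most $L^k|f_\nu|$. Hence $|\partial^\nu f|\ge\frac12L^{-2k}\sup|f|$ throughout the cube. Apply (a) with $t=1/(4D_0k^3)$, which is at most $1$ because $D_0\ge1/2$. ∎

### 5.4. Completing the Proof of the Main Learning Guarantee

*Proof of Theorem 3.2.* Apply Lemma 5.4 to
$$\mathcal V=\sum_{c\in\mathcal C}\mathbf 1_{\mathcal Q_c\cap\mathcal O}\,\mathcal P,$$
which has dimension at most $|\mathcal C||\Lambda|\le N^{\vartheta+o(1)}$. By (5.1), with probability at least $1-\delta$,
$$\mathbb P_X\big(\mathcal E\cup(\mathcal H\setminus\mathcal Q)\big)\le N^{\theta-1}\log(e/\delta).\tag{5.5}$$
We work on this event. By the definition of $\mathcal E$,
$$f(x')^2\le\sum_{n\in I_c}f(X_n)^2\qquad\text{for }f\in\mathcal P\text{ and }x'\in(\mathcal Q_c\cap\mathcal O)\setminus\mathcal E.\tag{5.6}$$
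Thus $\Gamma=1$ on $(\mathcal Q\cap\mathcal O)\setminus\mathcal E$. Since $\gamma'>\gamma$, Proposition 5.3 proves (i).

For (ii), note that $\mathcal K\subset\mathcal Q$ for large $N$. Fix $x\in\mathcal K$ and $c$ with $\chi_c(x)>0$. The set $\mathcal B=\mathcal Q_c\cap\mathcal K$ is a product of intervals. Its $i$-th interval has length at least $\min\{h_i,b_i\}$, and it equals $[-b_i,b_i]$ for $i>m$. Hence, uniformly in $x$ and $c$,
$$\mathbb P_X(\mathcal B)\ge\mathbb P_X(\mathcal K)\prod_{i\le m}(i+1)^{-a_0}\min\{1,h_i/b_i\}\ge e^{-O(\ell^{2/3})}.$$
Condition on $X\in\mathcal B$ and rescale each interval to $[-1,1]$. The coordinates remain independent, and the $i$-th has density at most $(i+1)^{2a_0}$.

Let $f\in\mathcal P$. Apply Lemma 5.5(b) with $k=O(\ell^{5/3})$, $J=O(\ell^2)$ and $D_0=\ell^{O(1)}$. It shows that
$$|f|\ge e^{-O(\ell^{5/3}\log\ell)}\sup_{\mathcal B}|f|$$
on a subset of $\mathcal B$ of probability at least $\mathbb P_X(\mathcal B)/2$.

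By (5.5) and the restriction on $\delta$, we have $\mathbb P_X(\mathcal E)\le N^{-(1-\theta)/2}<\mathbb P_X(\mathcal B)/2$. Also $\mathbb P_X(\mathcal O)=1$ by Proposition 3.1. So this subset contains a point to which (5.6) applies. Therefore $\Gamma\le e^{o(\ell^2)}$ throughout $\mathcal K$, and Proposition 5.3 proves (ii). ∎

*Proof of Corollary 3.3.* (a) Since $\gamma_r^{-1/2}=\pi\sqrt{2/(3r)}$, we can choose $\theta$ and $\gamma$ with $c^{-2}<\gamma<\theta^2\gamma_r$. By inner regularity, there is a compact $\mathcal K\subset\mathcal O$ with $\mathbb P_X(\mathcal O\setminus\mathcal K)\le\eta/2$. The function $\kappa$ is continuous on $\mathcal O$, so it is bounded on $\mathcal K$. Apply Theorem 3.2(i).

(b) By (3.1),
$$\mathcal R_{\mathcal K}(\widehat F_N)\le e^{-\gamma\ell^2/2}+\mathbb P_X\big(\mathcal K\cap\{\kappa^{2k_0}>e^{\gamma\ell^2/2}\}\big).\tag{5.7}$$
Proposition 3.1 bounds the last term. If $\mathcal K\subset\mathcal O$, then $\kappa$ is bounded on $\mathcal K$. The right side of (3.1) is then less than $1$ for large $N$, so the truncation is inactive. ∎

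### 5.5. Proof of Theorem 3.4

By increasing $C$, we may assume that $S$ is large.

*Step 1: a small approximant.* Use the construction of Section 5.1 with any fixed admissible $\theta,\gamma$, and with $N'=\lfloor\sqrt S\rfloor$ in place of $N$. We choose its data deterministically.

For each $c$, take a basis of the restriction of $\mathcal P$ to $\mathcal Q_c\cap\mathcal O$. Choose as many points of this set as there are basis functions, so that the evaluation determinant has modulus at least half its supremum. By Cramer's rule, the associated Lagrange functions are bounded by $2$ on $\mathcal Q_c\cap\mathcal O$.

Altogether there are at most $|\mathcal C||\Lambda|\le N'$ points, and $\Gamma\le2\sqrt{N'}$ on $\mathcal Q\cap\mathcal O$. Let $F^*\in\mathcal{RNO}_S$ be the network trained on these points. Proposition 5.3, the bound (5.1) and the splitting in (5.7) give
$$\mathcal R_{\mathcal K}(F^*)\le Ce^{-c\log^2S}.\tag{5.8}$$

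*Step 2: uniform deviations.* Consider the sets
$$\{x\in\mathcal K\cap\mathcal O:\|F(x)-F^*(x)\|>t\},\qquad F\in\mathcal{RNO}_S,\ t\in[0,1].$$
Every architecture of size at most $S$ embeds in a single acyclic network with $S$ inputs and $S$ neurons, in which each neuron sees all its predecessors. Whatever the value of $N_2$, the quantity $\|F-F^*\|^2$ is a quadratic polynomial in the activations of $F$ and $F^*$.

Thus the inequality $\|F(x)-F^*(x)\|>t$ can be decided with $O(S^2)$ parameters and $O(S^2)$ operations. By (A2), the sets have VC dimension $O(S^4)$.

Let
$$\varrho(F,F^*)=\mathbb E\big[\mathbf 1_{\mathcal K\cap\mathcal O}(X)\min\{1,\|F(X)-F^*(X)\|\}\big],$$
and let $\widehat\varrho$ be its empirical version. Apply (A3) and integrate over $t$. With probability at least $1-\delta/2$, all $F\in\mathcal{RNO}_S$ satisfy
$$\varrho(F,F^*)\le2\widehat\varrho(F,F^*)+\epsilon_N,\qquad\epsilon_N=C\,\frac{S^4\log N+\log(1/\delta)}N.$$

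*Step 3: conclusion.* For $t\in[0,1]$ we have $e^t\le1+2t$. The exponential Markov inequality therefore gives, with probability at least $1-\delta/2$,
$$\widehat{\mathcal R}_{\mathcal K}(F^*)\le2\mathcal R_{\mathcal K}(F^*)+\frac{\log(2/\delta)}N.$$
Near-minimality of $\widehat F$ gives $\widehat\varrho(\widehat F,F^*)\le2\widehat{\mathcal R}_{\mathcal K}(F^*)+1/N$. Hence
$$\mathcal R_{\mathcal K}(\widehat F)\le\mathcal R_{\mathcal K}(F^*)+\varrho(\widehat F,F^*)\le9\mathcal R_{\mathcal K}(F^*)+C\epsilon_N.$$
Now use (5.8). ∎

## 6. Proof of the Lower Bounds

This section proves Theorem 3.6.

### 6.1. The Games

Let $\mathbb W$ be the set of finite words in the positive integers, including the empty word $\emptyset$. Take
$$H=\mathbb R\oplus\ell^2(\mathbb N_+)\oplus\ell^2(\mathbb W),\qquad U=\mathbb R,\qquad V=\ell^2(\mathbb N_+),\qquad q_j=j^{-2}.$$
The state $(\zeta,z,v)$ starts at $(1,0,0)$ and obeys
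$$d\zeta=\sum_jj^{-1}z_j\,d\beta_j,\qquad dz_j=x_j\zeta\,dt,\qquad dv_\emptyset=u\,dt,\qquad dv_{\mathbf ij}=j^{-1}v_{\mathbf i}\,d\beta_j.$$
Here $\mathbf ij$ is the word $\mathbf i$ followed by the letter $j$. For $\Theta$ in the unit ball of $\ell^2(\mathbb W)$, the cost is
$$\|u\|_{\mathcal Y}^2+\mathbb E\big(\zeta(T)-\langle\Theta,v(T)\rangle\big)^2.$$

This is an instance of (2.1)–(2.2). We have $A^\dagger=0$, and $e_j$ is the matrix unit that sends the $\zeta$-coordinate to the $z_j$-coordinate. The diffusion coefficient is
$$D(\zeta,z,v)\varphi=\big(\langle z,\varphi\rangle,\ 0,\ (v_{\mathbf i}\varphi_j)_{\mathbf ij}\big),$$
which has norm at most $1$.

The construction needs no mean field interaction, so $\mathsf K\equiv0$ and $\kappa\equiv1$. By Lemma 4.1, Theorem 3.5 holds with constant $\mathfrak d$ and with constants independent of $\Theta$. This proves the uniformity assertion.

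For $\mathbf i=i_1\cdots i_k$, write $x_{\mathbf i}=\prod_jx_{i_j}$ and $\varpi_{\mathbf i}=\prod_ji_j^{-1}$. Put $I(t)=\int_0^t\zeta(s)\,ds$. Then $z_j=x_jI$ and $\mathbb EI(t)=t$. Itô's formula gives
$$\frac d{dt}\mathbb E[\zeta v_{\mathbf ij}]=j^{-2}x_j\,\mathbb E[Iv_{\mathbf i}],\qquad\frac d{dt}\mathbb E[Iv_{\mathbf ij}]=\mathbb E[\zeta v_{\mathbf ij}],$$
$$\frac d{dt}\mathbb E[v_{\mathbf ij}v_{\mathbf i'j'}]=\mathbf 1_{j=j'}\,j^{-2}\,\mathbb E[v_{\mathbf i}v_{\mathbf i'}].$$
By induction, words $\mathbf i,\mathbf i'$ of the same length $k\ge1$ satisfy
$$\mathbb E[\zeta(t)v_{\mathbf i}(t)]=\varpi_{\mathbf i}^2x_{\mathbf i}\int_0^t\frac{(t-s)^{2k-2}}{(2k-2)!}\,\mathbb E[I(s)v_\emptyset(s)]\,ds,\tag{6.1}$$
$$\mathbb E[v_{\mathbf i}(t)v_{\mathbf i'}(t)]=\mathbf 1_{\mathbf i=\mathbf i'}\,\varpi_{\mathbf i}^2\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,\mathbb E[v_\emptyset(s)^2]\,ds.\tag{6.2}$$

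### 6.2. A Large Family of Monomials

Choose $\gamma''\in(\gamma_r,\gamma)$ and put $n=\lfloor\gamma''\log^2N/r\rfloor$. Let $p(n)$ be the number of partitions of $n$, and put $K=\lceil n^{2/3}\rceil$.

By conjugation of partitions, at most $n\,p(n-K)$ partitions of $n$ have more than $K$ parts. By (A4), this number is $o(p(n))$. So for some $k\le K$, the set $\mathcal I$ of nondecreasing words of length $k$ and sum $n$ has cardinality $d$ with $p(n)/(2n)\le d\le p(n)$. Since $\gamma''>\gamma_r$, (A4) gives $N/d\to0$. Also $k\log n=o(n)$.

Put $\psi(x)=(\varpi_{\mathbf i}x_{\mathbf i})_{\mathbf i\in\mathcal I}\in\mathbb R^d$. We claim that, uniformly over $\alpha\in\mathbb R^d$ with $|\alpha|\ge1$,
$$\mathbb P\big(|\langle\alpha,\psi(X)\rangle|\ge e^{-rn-o(n)}\big)\ge2/3.\tag{6.3}$$
Indeed, $\langle\alpha,\psi(X)\rangle=\sigma_0^ke^{-rn}f(Z)$, where $f$ is homogeneous of degree $k$. Different words in $\mathcal I$ give different monomials. So some coefficient $f_\nu$ has modulus at least $d^{-1/2}n^{-k}$. The derivative $\partial^\nu f$ is the constant $\nu!f_\nu$. Lemma 5.5(a), with $D_0=1/2$ and $t=1/(3k^3)$, proves (6.3).

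### 6.3. Proof of Theorem 3.6(i)

For a unit vector $\alpha\in\mathbb R^d$, put $\Theta_{\mathbf i}=n^{-k}\alpha_{\mathbf i}/\varpi_{\mathbf i}$ on $\mathcal I$, and $\Theta_{\mathbf i}=0$ elsewhere. Then $\|\Theta\|\le1$. Write $\mathfrak R_\alpha$ for the corresponding operator.

By (6.1) and (6.2), the cost equals
$$\|u\|^2+n^{-2k}\langle\mathsf Bu,u\rangle-2n^{-k}\langle\alpha,\psi(x)\rangle\langle l_x,u\rangle+\mathbb E\zeta(T)^2,$$
where
$$\langle\mathsf Bu,u\rangle=\int_0^T\frac{(T-s)^{k-1}}{(k-1)!}\,\mathbb E[v_\emptyset^2]\,ds,\qquad\langle l_x,u\rangle=\int_0^T\frac{(T-s)^{2k-2}}{(2k-2)!}\,\mathbb E[Iv_\emptyset]\,ds.$$
Neither $\mathsf B$ nor $l_x$ depends on $\alpha$. Minimizing over $u$ gives
$$\mathfrak R_\alpha(x)=\langle\alpha,\psi(x)\rangle\,u_x,\qquad u_x=n^{-k}(\mathrm{Id}+n^{-2k}\mathsf B)^{-1}l_x.\tag{6.4}$$
We have $0\le\mathsf B\le Te^T\,\mathrm{Id}$. The constant control $1$ gives $\langle l_x,1\rangle=2T^{2k+1}/(2k+1)!$. Therefore $\|u_x\|\ge e^{-o(n)}$, uniformly in $x$.

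By (6.4), each label reveals only one linear functional of $\alpha$. We finish with a standard reflection argument; see [28] for a recent use in operator learning.

Draw $\alpha$ uniformly from the unit sphere, independently of the samples. Let $\alpha^\perp$ be its component orthogonal to $\psi(X_1),\dots,\psi(X_N)$, and put $\alpha'=\alpha-2\alpha^\perp$. Given the sampled rules, $\alpha'$ is also uniform on the sphere, and it produces the same labels as $\alpha$.

Since $\mathbb E|\alpha-\alpha^\perp|^2\le N/d$, we have $|\alpha-\alpha'|\ge1$ with probability $1-o(1)$. Put $\varepsilon=e^{-\gamma\log^2N}$. On that event, (6.3), (6.4) and $\gamma''<\gamma$ give
$$\mathbb P_X\big(\|\mathfrak R_\alpha-\mathfrak R_{\alpha'}\|>2\varepsilon\big)\ge2/3.$$
The algorithm has the same output for $\alpha$ and $\alpha'$. For at least one of them, its error exceeds $\varepsilon$ on a set of measure at least $1/3$.

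By symmetry, this happens for $\alpha$ with probability at least $1/2-o(1)$. So for some fixed $\alpha$ it happens with probability at least $1/3$. ∎

### 6.4. Proof of Theorem 3.6(ii)

Let $\Theta_0$ be the unit vector at the empty word. The optimality condition is
$$u(t)=\mathbb E\Big[\zeta(T)-\int_0^Tu\,ds\ \Big|\ \mathcal F_t\Big].$$
Its solution is
$$\mathfrak R_{\Theta_0}(x)(t)=\frac1{1+T}+\int_0^t\frac{d\zeta(s)}{1+T-s}.$$
Indeed, this process is a martingale and satisfies $u(T)+\int_0^Tu\,ds=\zeta(T)$.

For $\mathbf i\in\mathcal I$, let $\widetilde v_{\mathbf i}\in\mathcal Y$ be the process $v_{\mathbf i}/\varpi_{\mathbf i}$ generated by the control $u\equiv1$. It does not depend on $x$. By (6.2), these processes are orthogonal, and their squared norms are at most $2Te^T$. By (6.1) and the Itô isometry,
$$\langle\mathfrak R_{\Theta_0}(x),\widetilde v_{\mathbf i}\rangle=c_k\varpi_{\mathbf i}x_{\mathbf i},\qquad c_k=\int_0^T\!\!\int_0^t\frac{2s^{2k}}{(2k)!\,(1+T-s)}\,ds\,dt\ge e^{-o(n)}.$$

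The range of $F\in\mathcal{RNO}_N$ lies in a linear space of dimension at most $N+1<d$. Choose a unit vector $\alpha$ such that $\sum_{\mathbf i}\alpha_{\mathbf i}\widetilde v_{\mathbf i}$ is orthogonal to this space. Pairing with that vector gives
$$\|F(x)-\mathfrak R_{\Theta_0}(x)\|\ge(2Te^T)^{-1/2}\,c_k\,|\langle\alpha,\psi(x)\rangle|.$$
The conclusion follows from (6.3) and $\gamma''<\gamma$. ∎

## Appendix A. Additional Background

Besides standard functional and stochastic analysis, the proofs use four published results.

**(A1) Multiplication by ReLU networks** [23, Proposition 3]. For $\epsilon\in(0,1/2)$, there is a ReLU network with depth and number of neurons $O(\log(1/\epsilon))$ that approximates $(a,b)\mapsto ab$ within $\epsilon$ on $[-1,1]^2$.

**(A2) The Goldberg–Jerrum bound** [29, Theorem 8.4]. Suppose that a family of subsets of a Euclidean space is indexed by $d$ real parameters. Suppose that membership can be decided by at most $t$ arithmetic operations and comparisons. Then the family has VC dimension $O(dt)$.

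**(A3) Relative deviations** [30, Theorem 5.1, combined with Sauer's lemma]. Consider a family of sets of VC dimension $v$, and let $P_N$ be the empirical measure of $N$ independent samples from $P$. With probability at least $1-\delta$, every set $\mathcal A$ in the family satisfies
$$P(\mathcal A)\le2P_N(\mathcal A)+4\,\frac{v\log(2N+1)+\log(4/\delta)}N.$$

**(A4) The Hardy–Ramanujan formula** [31]. As $n\to\infty$,
$$p(n)\sim\frac{1}{4\sqrt3\,n}\exp\big(\pi\sqrt{2n/3}\big).$$
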